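# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Chadli and Mohapatra on the strong convergence of an auxiliary principle algorithm for bilevel vector variational inequalities. Two of its hypotheses, the strong monotonicity of the upper level operator and a quadratic lower bound on that operator, force the constraint set to be a single point. The whole theorem follows, with termination after one step. We also prove a nondegenerate version without the quadratic bound. It assumes that the bilevel problem is solvable, takes hemicontinuity in its radial form, and keeps the original scalarization hypothesis together with a growth condition on the parameters.

**Keywords.** Bilevel vector variational inequalities; Strongly monotone operators; Auxiliary principle; Strong convergence.

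## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [10]. In their bilevel form, one inequality has to be solved over the solution set of another. Since that set is not known in advance, it is customary to merge the two levels into a single problem, in which the upper level carries a weight that tends to zero.

For scalar variational inequalities, this selection procedure is due to Browder [4]. Chadli, Chbani and Riahi [6] extended it to equilibrium problems, and Moudafi [12] combined it with the proximal method. Strong convergence theorems for proximal schemes in Hilbert spaces were obtained by Chbani and Riahi [8] and by Balhag, Mazgouri and Théra [1]. In Banach spaces, Ding [9] used an auxiliary principle, and Chadli, Ansari and Al-Homidan [5] applied this technique to bilevel vector equilibrium problems. Chadli and Mohapatra [7] then treated bilevel vector variational inequalities. Their main result, [7, Theorem 4.2], gives at once the existence of a solution and the strong convergence of an algorithm to it.

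The proof in [7], which is the only one we know, has several stages. The iterates are constructed by coercivity estimates and the Ky Fan lemma. A scalarization and a contraction estimate show that they form a Cauchy sequence. Two passages to the limit, one for each level, then identify the limit as a solution.

In this paper, all of these stages are replaced by the addition of three elements of the ordering cone. The sum shows that the hypotheses of [7, Theorem 4.2] allow only one feasible point. This proves the theorem as stated, and it also shows that the theorem is degenerate. The argument combines two familiar facts. The first is that a quadratic term can be removed from a variational inequality on a convex set by moving along a segment; see, for instance, [2]. The second is that a strongly monotone variational inequality has at most one solution. We have not seen their consequence for [7] recorded.

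It is natural to ask whether the algorithm converges on larger sets. We show that it does when the quadratic bound is replaced by the solvability of the bilevel problem, under the assumptions listed in Theorem 5.1. This supplement is not needed for the proof of the main theorem. The separate existence results of [7, Section 3] do not use the quadratic bound and are not discussed here.

Section 2 fixes the problem and the terminology. Section 3 contains the existence result on which the proof rests. In Section 4, we state the algorithm and prove the theorem of Chadli and Mohapatra. Section 5 treats convergence without the quadratic bound.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Throughout, $X$ and $Z$ are real Banach spaces, $K\subset X$ is nonempty, closed and convex, and $C\neq Z$ is a convex cone in $Z$ with nonempty interior. A cone containing a neighborhood of $0$ is the whole space, and $C+\operatorname{int}(C)\subset\operatorname{int}(C)$. Hence
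$$0\notin-\operatorname{int}(C)\qquad\text{and}\qquad C\cap(-\operatorname{int}(C))=\emptyset. \tag{2.1}$$

We write $\mathcal L(X,Z)$ for the bounded linear maps from $X$ to $Z$, and $\langle l,x\rangle$ for $l(x)$. The cone $C^*$ consists of the functionals in $Z^*$ that are nonnegative on $C$. If $\varpi\in C^*$ and $A$ takes values in $\mathcal L(X,Z)$, we put $A_\varpi(x)=\varpi\circ A(x)\in X^*$.

The data are $F,G:K\to\mathcal L(X,Z)$ and $\varphi:K\to Z$. The lower level solution set is
$$\mathbb S=\{x\in K:\ \langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}(C)\ \text{ for all }y\in K\}.$$
The bilevel problem asks for $\bar x\in\mathbb S$ with
$$\langle G(\bar x),y-\bar x\rangle\notin-\operatorname{int}(C)\quad\text{for all }y\in\mathbb S. \tag{2.2}$$

The following notions appear in the statements. Only Definition 2.1(b) is used in the proof of the main theorem.

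**Definition 2.1.** Let $\mathbf a,\mathbf b\in\operatorname{int}(C)$, let $A:K\to\mathcal L(X,Z)$, and let $T:X\to\mathcal L(X,Z)$.

- (a) $A$ is *$C$-monotone* if $\langle A(x)-A(y),x-y\rangle\in C$ for all $x,y\in K$.
- (b) $A$ is *$\mathbf b$-$C$-strongly monotone* if $\langle A(x)-A(y),x-y\rangle-\|x-y\|^2\mathbf b\in C$ for all $x,y\in K$.
- (c) $T$ is *$\mathbf a$-$C$-strongly positive* if $\langle T(x),x\rangle-\|x\|^2\mathbf a\in C$ for all $x\in X$.

**Definition 2.2.** Let $f$ be a $Z$-valued function on a convex subset of a Banach space.

- (a) $f$ is *$C$-convex* if $tf(x)+(1-t)f(y)-f(tx+(1-t)y)\in C$ for all $x,y$ and all $t\in[0,1]$.
- (b) $f$ is *$C$-lower semicontinuous* at $x$ if, for each neighborhood $V$ of $f(x)$, one has $f(y)\in V+C$ for all $y$ near $x$. It is *$C$-upper semicontinuous* at $x$ if $-f$ has this property.

**Definition 2.3.** An operator $A:K\to\mathcal L(X,Z)$ is *$C$-upper hemicontinuous* if the function $t\in[0,1]\mapsto\langle A(x+t(y-x)),z\rangle$ is $C$-upper semicontinuous at $0$ for all $x,y,z\in K$. It is *radially $C$-upper hemicontinuous* if the same holds for all $x,y\in K$ and $z=y-x$.

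The first form is the one defined in [7]. The radial form is the one applied in the proofs there, for example after [7, (4.30)].

## 3. AN EXISTENCE RESULT FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES

**Theorem 3.1.** *Suppose that $G$ is $\mathbf b$-$C$-strongly monotone and that, for some $\mathbf m\in Z$,*
$$\langle G(x),y-x\rangle+\|x-y\|^2\mathbf m\in C\quad\text{for all }x,y\in K. \tag{3.1}$$
*Then $K$ consists of a single point $\bar x$, and $\bar x$ solves (2.2) for every choice of $F$ and $\varphi$.*

*Proof.* Since $\mathbf b\in\operatorname{int}(C)$, we can fix $t\in(0,1]$ with $\mathbf b-2t\mathbf m\in\operatorname{int}(C)$. Let $x,y\in K$ and put $\delta=\|x-y\|^2$. As $K$ is convex, (3.1) applies to the pairs $(x,\,x+t(y-x))$ and $(y,\,y+t(x-y))$. After division by $t$, it gives
$$\langle G(x),y-x\rangle+t\delta\,\mathbf m\in C,\qquad \langle G(y),x-y\rangle+t\delta\,\mathbf m\in C.$$
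By strong monotonicity,
$$\langle G(x)-G(y),x-y\rangle-\delta\,\mathbf b\in C.$$
When these three vectors are added, the terms containing $G$ cancel, and we obtain
$$-\delta(\mathbf b-2t\mathbf m)\in C.$$
If $\delta>0$, this vector also lies in $-\operatorname{int}(C)$, contrary to (2.1). Thus $x=y$, and $K$ is a singleton $\{\bar x\}$.

At both levels the only test point is now $y=\bar x$, and the required relation reads $0\notin-\operatorname{int}(C)$. By (2.1), $\bar x$ belongs to $\mathbb S$ and solves (2.2). $\square$

## 4. THE VECTOR AUXILIARY PRINCIPLE AND THE MAIN THEOREM

Fix a bounded linear operator $T:X\to\mathcal L(X,Z)$. The method of [7] is the following.

**Algorithm 4.1.** Let $\{\varepsilon_n\}$ and $\{\rho_n\}$ be positive sequences, the first decreasing to $0$ and the second increasing. Start from any $x_0\in X$. Given $x_n$, choose $x_{n+1}\in K$ so that, for every $y\in K$,
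$$
\begin{aligned}
\rho_{n+1}\big[\langle F(x_{n+1})&+\varepsilon_{n+1}G(x_{n+1}),y-x_{n+1}\rangle+\varphi(y)-\varphi(x_{n+1})\big]\\
&+\langle T(y)-T(x_{n+1}),x_{n+1}-x_n\rangle\notin-\operatorname{int}(C).
\end{aligned}\tag{4.1}
$$

The new iterate lies in $K$, as in the auxiliary problem [7, (4.1)], because $K$ is the domain of $F$, $G$ and $\varphi$. We now state the main theorem with all of its original hypotheses.

**Theorem 4.1** (Chadli and Mohapatra [7, Theorem 4.2]). *Let $X$ be reflexive, and let $\varpi\in\operatorname{int}(C^*)$ satisfy*
$$\langle\varpi,z\rangle\ge0\quad\text{whenever }z\notin-\operatorname{int}(C). \tag{4.2}$$
*Assume the following:*

- *(i) $F$ is $C$-monotone and $C$-upper hemicontinuous;*
- *(ii) $G$ is $\mathbf b$-$C$-strongly monotone and $C$-upper hemicontinuous;*
- *(iii) $\varphi$ is $C$-convex and $C$-lower semicontinuous;*
- *(iv) relation (3.1) holds for some $\mathbf m\in\operatorname{int}(C)$;*
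- *(v) $T$ is $\mathbf a$-$C$-strongly positive.*

*With $\sigma_1=\langle\varpi,\mathbf b\rangle$, $\sigma_2=\langle\varpi,\mathbf m\rangle$ and $\sigma_3=\langle\varpi,\mathbf a\rangle$, assume also:*

- *$(H_1)$ for some $k\in(0,1)$ and all $n$,*
$$\frac{\rho_{n+1}}{\rho_n}\cdot\frac{\|T_\varpi\|}{\sigma_3+\rho_{n+1}\big(\sigma_1\varepsilon_n-\sigma_2(\varepsilon_n-\varepsilon_{n+1})\big)}<k;$$
- *$(H_2)$ $\sup_n(\rho_n\varepsilon_n)^{-1}<\infty$.*

*Then Algorithm 4.1 defines a unique sequence, and this sequence converges strongly to a solution of (2.2).*

*Proof.* By (ii), (iv) and Theorem 3.1, $K=\{\bar x\}$ and $\bar x$ solves (2.2). In (4.1) the only possible choice is $x_{n+1}=y=\bar x$. The left-hand side is then $0$, so (4.1) holds by (2.1). Hence the algorithm is well defined and $x_n=\bar x$ for all $n\ge1$. $\square$

**Remark 4.1.** Of the listed hypotheses, the proof uses only (iv) and the strong monotonicity of $G$. The conclusion therefore remains true without reflexivity, without the functional $\varpi$, without any continuity assumption, and without (i), (iii), (v), $(H_1)$ and $(H_2)$.

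## 5. STRONG CONVERGENCE WITHOUT THE QUADRATIC BOUND

To allow sets $K$ with more than one point, we drop (iv). Solvability is then no longer automatic. For instance, $\mathbb S$ is empty when $X=Z=K=\mathbb R$, $C=[0,\infty)$, $F\equiv1$, $G(x)=x$ and $\varphi=0$. We therefore assume that a solution exists, which the conclusion requires in any case.

The proof follows the usual pattern for Tikhonov-type methods: estimate the distance to the solution and show that weak cluster points solve the lower level problem. Compare [4], [8] and [1, Theorem 3]. The last two work in Hilbert spaces with the proximal term given by the inner product, whereas $T_\varpi$ need not be symmetric here.

**Theorem 5.1.** *Let $X$ be reflexive, and let $\varpi\in C^*\setminus\{0\}$ satisfy (4.2). Assume the following:*

- *(a) $F$ is $C$-monotone and radially $C$-upper hemicontinuous;*
- *(b) $G$ is $\mathbf b$-$C$-strongly monotone and $T$ is $\mathbf a$-$C$-strongly positive;*
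- *(c) $\varphi$ is $C$-convex and $C$-lower semicontinuous;*
- *(d) problem (2.2) has a solution $\bar x$;*
- *(e) $\rho_n\to\infty$, and there is $k\in(0,1)$ with $\|T_\varpi\|\le k(\sigma_3+\sigma_1\rho_n\varepsilon_n)$ for all large $n$, where $\sigma_1=\langle\varpi,\mathbf b\rangle$ and $\sigma_3=\langle\varpi,\mathbf a\rangle$.*

*Then every sequence generated by Algorithm 4.1 converges strongly to $\bar x$.*

*Proof.* A nonzero element of $C^*$ is strictly positive on $\operatorname{int}(C)$. Thus $\sigma_1,\sigma_3>0$, and (4.2) becomes the equivalence
$$z\notin-\operatorname{int}(C)\iff\langle\varpi,z\rangle\ge0. \tag{5.1}$$
Put $\psi=\varpi\circ\varphi$ and
$$h(x,y)=\langle F_\varpi(x),y-x\rangle+\psi(y)-\psi(x).$$
By (5.1), a point $x\in K$ lies in $\mathbb S$ exactly when $h(x,\cdot)\ge0$ on $K$. By (c), the functions $\psi$ and $h(x,\cdot)$ are convex and lower semicontinuous, hence weakly lower semicontinuous.

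Let $n\ge1$ and $y\in K$. Applying $\varpi$ to the relation that defines $x_n$, we get
$$\rho_nh(x_n,y)+\rho_n\varepsilon_n\langle G_\varpi(x_n),y-x_n\rangle+\langle T_\varpi(y-x_n),x_n-x_{n-1}\rangle\ge0.$$
We bound the three terms using (a), (b) and the identity $x_n-x_{n-1}=(x_n-y)+(y-x_{n-1})$:
$$
\begin{aligned}
h(x_n,y)&\le-h(y,x_n),\\
\langle G_\varpi(x_n),y-x_n\rangle&\le\langle G_\varpi(y),y-x_n\rangle-\sigma_1\|x_n-y\|^2,\\
\langle T_\varpi(y-x_n),x_n-x_{n-1}\rangle&\le\|T_\varpi\|\,\|x_n-y\|\,\|x_{n-1}-y\|-\sigma_3\|x_n-y\|^2.
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
\rho_nh(y,x_n)&+(\sigma_3+\sigma_1\rho_n\varepsilon_n)\|x_n-y\|^2\\
&\le\|T_\varpi\|\,\|x_n-y\|\,\|x_{n-1}-y\|+\rho_n\varepsilon_n\langle G_\varpi(y),y-x_n\rangle.
\end{aligned}\tag{5.2}
$$

*Step 1. The sequence is bounded.* Set
$$d_n=\|x_n-\bar x\|,\qquad \eta_n=\sigma_1^{-1}\max\{0,\langle G_\varpi(\bar x),\bar x-x_n\rangle\}.$$
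Take $y=\bar x$ in (5.2), discard the nonnegative term $\rho_nh(\bar x,x_n)$, and divide by $\sigma_3+\sigma_1\rho_n\varepsilon_n$. By (e), for large $n$,
$$d_n^2\le k\,d_nd_{n-1}+\eta_n. \tag{5.3}$$
We have $\eta_n\le c\,d_n$ with $c=\|G_\varpi(\bar x)\|/\sigma_1$. Hence $d_n\le kd_{n-1}+c$ for large $n$, and $\{d_n\}$ is bounded.

*Step 2. Weak limits of subsequences lie in $\mathbb S$.* Let $u$ be such a limit. It belongs to $K$, which is weakly closed. Divide (5.2) by $\rho_n$. Since $\{x_n\}$ is bounded, $\rho_n\to\infty$ and $\varepsilon_n\to0$, we obtain $\limsup_n h(y,x_n)\le0$. Thus $h(y,u)\le0$ for every $y\in K$.

Following Minty [11], apply this to $y_t=u+t(y-u)$ with $t\in(0,1]$. By the convexity of $\psi$,
$$0\le-\tfrac1t\,h(y_t,u)\le\langle F_\varpi(y_t),y-u\rangle+\psi(y)-\psi(u).$$
Letting $t\downarrow0$ and using (a), we find $h(u,y)\ge0$. So $u\in\mathbb S$.

*Step 3. The convergence is strong.* By reflexivity and Steps 1 and 2, every subsequence of $\{x_n\}$ has a further subsequence that converges weakly to some $u\in\mathbb S$. For such $u$, (2.2) and (5.1) give $\langle G_\varpi(\bar x),\bar x-u\rangle\le0$. Therefore $\eta_n\to0$. By (5.3), the finite number $L=\limsup_n d_n$ satisfies $L^2\le kL^2$, so $L=0$. $\square$

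**Remark 5.1.** Condition (e) follows from $(H_1)$ and $(H_2)$, for any value $\sigma_2\ge0$, provided the denominator in $(H_1)$ is positive. This positivity is used implicitly in [7] when an inequality is divided by that quantity. Indeed, $(H_2)$ and $\varepsilon_n\to0$ give $\rho_n\to\infty$. Since $\varepsilon_{n+1}\le\varepsilon_n$ and $\rho_n\le\rho_{n+1}$, condition $(H_1)$ gives
$$\|T_\varpi\|<k\,\frac{\rho_n}{\rho_{n+1}}\,(\sigma_3+\sigma_1\rho_{n+1}\varepsilon_n)\le k(\sigma_3+\sigma_1\rho_n\varepsilon_n).$$

**Remark 5.2.** By (5.1), the hypothesis (4.2) inherited from [7] makes $\operatorname{int}(C)$ an open half-space. Theorem 5.1 is therefore scalar in substance. Theorem 3.1 and Remark 4.1 are not subject to this restriction.

**Example 5.1.** Let $X=K=\mathbb R^2$ with the Euclidean norm, $Z=\mathbb R$, $C=[0,\infty)$ and $\varpi=1$. Let $T$ be the identity, $\varphi=0$, and
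$$F(u,v)=(u,0),\qquad G(u,v)=(u-1,v-1),\qquad \varepsilon_n=\frac1{n+2},\qquad\rho_n=(n+2)^2.$$
Then $\mathbb S=\{0\}\times\mathbb R$ and $\bar x=(0,1)$. Conditions $(H_1)$ and $(H_2)$ hold with $\sigma_1=\sigma_2=\sigma_3=1$ and $k=2/3$, and Theorem 5.1 applies. The iterates $x_n=(u_n,v_n)$ are given by
$$u_n=\frac{u_{n-1}+n+2}{(n+2)^2+n+3},\qquad v_n=\frac{v_{n-1}+n+2}{n+3}.$$
If $u_0\ge0$, then $u_n\ge1/(2n+4)$ for all $n\ge1$, so the convergence to $\bar x$ is not geometric. Thus the contraction estimate $\|x_{n+1}-x_n\|\le k\|x_n-x_{n-1}\|$ with $k<1$, on which the proof in [7] rests, can fail once (iv) is removed.
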